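# Certifying Synergy Without Labeled Multimodal Data: Sample Complexity and Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled unimodal data and unlabeled multimodal data can certify that two modalities interact synergistically, through a lower bound that depends only on three pairwise marginals. We ask how many samples it takes to evaluate this bound to fixed accuracy when each modality has $d$ values. With two labels the answer is $d^3$, up to a logarithmic factor, although $O(d^2)$ fully labeled examples suffice to estimate the synergy itself. With three or more labels the answer depends on the rate $\eta$ of label noise: for small $\eta$ it lies between $d^{3-O(\eta)}2^{\Omega(\min\{d,1/\eta\})}$ and $d^32^{O(\min\{d,1/\eta\})}$. Any fixed amount of noise therefore reduces an exponential requirement to a cubic one, and polynomially many samples suffice exactly when $\eta=\Omega(1/\log d)$. For independent modalities, two labels need only $O(d)$ samples, while three noiseless labels still need exponentially many.

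## 1 Introduction

Synergy is the information about a label that appears only when two modalities are read together. Liang et al. (2024) showed that it can be bounded from below without labeling a single multimodal example. Their bound $\underline S_R$ is the least synergy compatible with the marginals $p(x_1,y)$, $p(x_2,y)$ and $p(x_1,x_2)$, so no function of those marginals is a better lower bound. It can be computed by convex programming.

Their guarantee treats the marginals as known. In this paper we ask *how much semi-supervised data is needed to know the bound*. The largest marginal has $d^2$ entries, so one might expect about $d^2$ samples. This is too few even for a binary label and unlimited unlabeled data, because the program can amplify a small error in a marginal by a large factor.

Our main result, Theorem 3, gives nearly matching upper and lower bounds. The upper bounds come from showing that a nearly optimal late-fusion classifier has small logits. The key step uses label noise and a ball-growing process to make the logits linear in $d$ for any fixed number of labels. The lower bounds come from one construction that yields both the cubic factor and the exponential dependence on $1/\eta$.

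## 2 Related Work and Technical Background

### 2.1 Semi-supervised multimodal samples

Let $X_1,X_2$ take $d$ values each and let $Y$ take $k\ge2$ values, with joint law $p$. We observe three independent datasets of $n$ i.i.d. examples:

- *Labeled unimodal* data $\mathcal D_1\sim p(x_1,y)$ and $\mathcal D_2\sim p(x_2,y)$.
- *Unlabeled multimodal* data $\mathcal D_M\sim p(x_1,x_2)$.

Write $\Delta_{p_{1,2}}$ for the joint laws that match the first two marginals, and $\Delta_{p_{1,2,12}}$ for those that match all three. We call $p$ **$\eta$-noisy** if $p(y\mid x_1,x_2)\ge\eta/k$ always. Equivalently, the label is replaced by a uniform one with probability $\eta$. Every $p$ is $0$-noisy.

Information is measured in nats. The number of labels $k$ and the accuracy $\varepsilon$ are fixed, and constants $c,C>0$ may depend on them.

### 2.2 Certified synergy and maximum entropy

Put $X=(X_1,X_2)$ and

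$$h_0=\max_{q\in\Delta_{p_{1,2}}}H_q(Y\mid X),\qquad h=\max_{r\in\Delta_{p_{1,2,12}}}H_r(Y\mid X).$$

The synergy of Bertschinger et al. (2014) is $S(p)=h_0-H_p(Y\mid X)$. The bound of Liang et al., which we call the **certified synergy**, is

$$\underline S_R=\min_{r\in\Delta_{p_{1,2,12}}}S(r)=h_0-h .$$

Rosas et al. (2016) also identify the least synergistic law with the maximum-entropy one.

**Definition 1.** (Sample complexity) $n^*(d,\eta)$ is the least $n$ for which some estimator is within $\varepsilon$ of $\underline S_R$ with probability at least $2/3$, for every $\eta$-noisy $p$.

The closest earlier work concerns the **conditioning of maximum-entropy programs**. Singh and Vishnoi (2014) bound dual solutions when the marginals are far from the boundary of the feasible set. Label noise does not ensure this, since $p(x_1,x_2)$ can be arbitrarily small. Straszak and Vishnoi (2019) give bounds in terms of facet coefficients, and we reuse their truncation argument for noiseless labels. Matrix scaling has nearly optimal dual solutions of linear size (Cohen et al., 2017). Three-dimensional array scaling can need exponential size at exponentially high accuracy (Franks and Reichenbach, 2021).

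De Loera and Onn (2006) represent every rational polytope by three-layer tables with given pairwise sums. Bad conditioning with three noiseless labels and sparse $p(x_1,x_2)$ is therefore to be expected. Our contributions are the cubic rate, its dependence on noise, and the case of independent modalities.

## 3 Estimating Certified Synergy from Samples

### 3.1 Understanding the relationship with late fusion

Empirical marginals need not be compatible with any joint law, so we work with the dual program. A *late-fusion classifier* assigns vectors $a(x_1),b(x_2)\in\mathbb R^k$ and predicts with the logits $t=a(x_1)-b(x_2)$. Its loss is $\ell(t,y)=\ln\sum_{y'}e^{t_{y'}-t_y}$, and its risk splits into three terms:

$$\mathcal L(a,b)=\mathbb E\ln\sum_y e^{a_y(X_1)-b_y(X_2)}-\mathbb E\,a_Y(X_1)+\mathbb E\,b_Y(X_2).$$

Each term can be estimated from one dataset. Let $\widehat{\mathcal L}$ be the resulting empirical risk. Classical duality gives

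$$h=\inf_{a,b}\mathcal L(a,b) \tag{1}$$

(Berger et al., 1996; see Gilotte et al., 2022, for aggregated data).

Let $\mathcal B_M$ be the set of $(a,b)$ with all entries in $[-M,M]$. Among pairs of unimodal marginals with a common label distribution, take one closest to the empirical pair in total variation, and let $\hat h_0$ be its value of $h_0$. Define

$$\widehat S_M=\hat h_0-\min_{\mathcal B_M}\widehat{\mathcal L},\qquad \operatorname{gap}(M)=\min_{\mathcal B_M}\mathcal L-h\ \ge 0.$$

**Lemma 1.** If $n\ge C(1+M^2)d$, then with probability at least $2/3$,

$$\big|\widehat S_M-(\underline S_R-\operatorname{gap}(M))\big|\le\varepsilon/2.$$

Appendix A.1 proves (1) and the lemma. It remains to find how large the logits must be.

### 3.2 Upper and lower bounds on sample size

**Upper bound using small logits.**

**Theorem 1.** (Bounded logits) Let $0<\delta<1$. Then $\operatorname{gap}(M)\le\delta$ in each of the following cases:

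1. $k=2$ and $M=2d\ln(2/\delta)$.
2. $M=2dk\,4^{dk}\ln(k/\delta)$.
3. $p$ is $\eta$-noisy with $\eta>0$, and $M=2d\,Te^{T/\delta}$ where $T=(k\ln k)/\eta$.

The first two parts adapt known arguments. The third is the main one. For two labels, the logits are points on a line, and long gaps between them can be shortened. For more labels, shortening a difference vector may also rotate it, which can increase the loss greatly.

We surround the logit vectors by balls that grow and merge, as in the vortex ball construction of Sandier (1998) and Jerrard (1999). We then average each vector's position relative to the center of its ball. This rescales every difference, up to a small relative error, and label noise lets us charge that error to the original loss. The proof is in Appendix A.2.

*Computational complexity.* After the samples are tabulated, $\widehat S_M$ is obtained by convex programming in time polynomial in $d$ and $\log M$.

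**Lower bound using amplification.**

**Theorem 2.** (Indistinguishable tasks) There is an absolute constant $c_0>0$ with the following property. Let $d$ be large, let $1\le K\le\log_2d$ be an integer, and let $0\le L\le d/10$ be a multiple of $3$, with $L=0$ if $k=2$. If $\eta(K+L)\le c_0$, then

$$n\ \ge\ c\,4^L\,d^{\,3-2/K}/K$$

samples are needed to distinguish $\eta$-noisy laws with $S=o(1)$ from those with $\underline S_R\ge0.44$. This holds even if $p(x_1,x_2)$ and $p(x_2,y)$ are known exactly.

The construction, in Appendix A.3, has three parts. *Probes* make the sum of many tiny absolute biases force an imbalance between two labels. A *lever* doubles this imbalance $L$ times, and noise costs a fraction $O(\eta)$ at each doubling. A *path* then copies the result onto 99% of the distribution.

Together these results give our main theorem (Appendix A.4).

**Theorem 3.** (Sample complexity of certified synergy) Fix $k$ and $0<\varepsilon\le1/5$. For all large $d$,

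$$\begin{aligned}
k=2:&\qquad c\,\frac{d^{\,3-C\eta}}{\log d}\ \le\ n^*(d,\eta)\ \le\ C\,d^3,\\[2pt]
k\ge3:&\qquad c\,d^{\,3-C\eta}\,2^{c\min\{d,1/\eta\}}\ \le\ n^*(d,\eta)\ \le\ d^3\,2^{C\min\{d,1/\eta\}}.
\end{aligned}$$

The upper bounds hold for all $\eta\in[0,1]$. The lower bounds hold for $0\le\eta\le c_0/2$.

**Independent modalities.** The modalities in Theorem 2 are strongly dependent. The cubic cost requires dependence, but the exponential cost does not.

**Theorem 4.** (Independent modalities) Suppose $X_1$ and $X_2$ are independent and $\eta=0$. For $k=2$, $O(d)$ samples suffice. For $k\ge3$ and $\varepsilon$ below an absolute constant, the sample complexity is $2^{\Theta(d)}$, even if both modalities are known to be uniform.

Here every pair $(x_1,x_2)$ occurs equally often, so the support of $p(x_1,x_2)$ cannot encode a lever. Appendix A.5 builds one from the ties of a late-fusion classifier.

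## 4 Implications towards Clustering and Data Collection

**RQ1: Discretization.** *How many clusters can my data support?* Liang et al. cluster each modality before computing their bound. For a worst-case guarantee with a fixed clustering, $n$ samples support about $n^{1/3}$ clusters with two labels. With three or more noiseless labels they support only $\Theta(\log n)$.

**RQ2: Data collection.** *Should I collect more pairs or label some?* Unlimited unlabeled pairs do not improve the lower bounds in Theorem 3. In contrast, $O(d^2)$ labeled triples determine $p$ to small total variation, and hence determine $S$ by the continuity bounds in Appendix A.1.

**RQ3: Clean labels.** *What can I certify without a noise assumption?* Randomizing labels in $\mathcal D_1$ and $\mathcal D_2$ produces samples from the noisy version $p^\eta$ of $p$. If $r$ is compatible with $p$, then $r^\eta$ is compatible with $p^\eta$. Continuity then gives, for small $\eta$,

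$$\underline S_R(p^\eta)\le\underline S_R(p)+O(\eta\log(1/\eta)).$$

So any certificate that survives label noise $\eta$ is nearly valid for the clean task, and $d^32^{O(1/\eta)}$ samples suffice to evaluate it. This gives a statistical use to the label-perturbation experiment of Liang et al.

## 5 Conclusion

Certified synergy is easy to compute from exact marginals, but harder to estimate than synergy is from labeled triples. Its cost is essentially cubic for two labels, and for more labels it is governed by label noise. The results have some **limitations**:

1. Theorem 3 leaves a factor $\log d$ for two labels and a factor $d^{O(\eta)}$ under noise. It does not identify the constant in the exponential.
2. The constants are unoptimized. In particular, the accuracy in the lower bound of Theorem 4 is very small.
3. All bounds are worst-case. We make no claim that any particular benchmark is hard.

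**Future work** could determine the exact exponent of $d$ at a fixed noise rate, and the rates for weakly dependent modalities.

## Appendix A: Detailed Proofs

We call values of $X_1$ *rows*, values of $X_2$ *columns*, and pairs of positive probability *cells*.

### A.1 Duality, continuity, and Lemma 1

**Duality.** Let $r$ range over the compact convex set of laws with $r(x_1,x_2)=p(x_1,x_2)$. Consider

$$H_r(Y\mid X)+(\mathbb E_r-\mathbb E_p)\,[a_Y(X_1)-b_Y(X_2)].$$

This is concave and continuous in $r$, and affine in $(a,b)$. Its infimum over $(a,b)$ is $H_r(Y\mid X)$ if $r\in\Delta_{p_{1,2,12}}$, and $-\infty$ otherwise. Its maximum over $r$ is $\mathcal L(a,b)$, by the Gibbs variational formula. The minimax theorem gives (1).

**Continuity.** Let $H_b$ be the binary entropy and put $\phi(\delta)=\delta\ln k+H_b(\delta)$ for $\delta\le1/2$. Two laws at total variation distance $\delta$ can be written as $(1-\delta)u+\delta v$ and $(1-\delta)u+\delta v'$. The conditional entropy of such a mixture exceeds the weighted average of its components' conditional entropies by an amount in $[0,H_b(\delta)]$. So the two values of $H(Y\mid X)$ differ by at most $\phi(\delta)$.

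Now let $(p_1,p_2)$ and $(p_1',p_2')$ be pairs of unimodal marginals, each with a common label distribution. Suppose their two total variation distances sum to $\delta$. Given $q$ matching the first pair, put

$$\tilde q=q\cdot\min\{1,p_1'/p_1\}\cdot\min\{1,p_2'/p_2\}.$$

This removes mass at most $\delta$, and its unimodal marginals are dominated by $p_1'$ and $p_2'$. The two deficits have equal label marginals. Couple them independently given $Y$ and add the result to $\tilde q$. We obtain a law matching the second pair within distance $\delta$ of $q$. By symmetry, $h_0$ changes by at most $\phi(\delta)$.

**Proof of Lemma 1.** Each empirical unimodal marginal has expected total variation error $O(\sqrt{dk/n})$. By the triangle inequality, so does the pair defining $\hat h_0$. Thus $|\hat h_0-h_0|\le\varepsilon/4$ with probability at least $5/6$ when $n\ge Cd$.

The process $\widehat{\mathcal L}-\mathcal L$ vanishes at the origin. Its summands are $2$-Lipschitz in the supremum norm, so its increments are sub-Gaussian at scale $O(\|\cdot\|_\infty/\sqrt n)$. The box $\mathcal B_M$ has $u$-covering number at most $(3M/u)^{2dk}$ for $u\le M$. Dudley's entropy bound gives

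$$\mathbb E\sup_{\mathcal B_M}|\widehat{\mathcal L}-\mathcal L|=O\big(M\sqrt{dk/n}\big).$$

By Markov's inequality, the supremum is at most $\varepsilon/4$ with probability at least $5/6$ when $n\ge CM^2d$. ∎

### A.2 Bounded logits (Theorem 1)

We start from arbitrary $(a,b)$, move it into $\mathcal B_M$, and apply (1). Adding a constant to all coordinates of any one vector does not change the loss.

Parts 1 and 2 use the following observation.

> $(\ast)$ Suppose that each difference $t_{y'}-t_y$ keeps its sign and does not grow in absolute value, and that it is either unchanged or has new absolute value at least $T$. Then $\ell(t,y)$ increases by at most $ke^{-T}$.

Indeed, each exponential increases by at most $e^{-T}$, and their sum is at least $1$. In these two parts take $T=\ln(k/\delta)$.

**Part 1.** Set the last coordinates to zero, so that the $2d$ vectors are real numbers. Sort them, replace each consecutive gap by its minimum with $T$, and move the smallest to $0$. They now lie in $[0,2dT]$, and $(\ast)$ applies.

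**Part 2.** Regard $(a,b)$ as $z\in\mathbb R^N$ with $N=2dk$. Consider the coordinate forms and all the linear forms $t_{y'}-t_y$. Each has integer coefficients and Euclidean norm at most $2$. The vectors on which every form either vanishes or has the same sign as on $z$ form a pointed cone.

By Carathéodory's theorem, $z=\sum_{j\le N}\lambda_jg_j$ with $\lambda_j\ge0$ and each $g_j$ on an extreme ray. By Cramer's rule and Hadamard's inequality, we may take $g_j$ integral with entries at most $2^N$ in absolute value. Replace $\lambda_j$ by $\min\{\lambda_j,T\}$. Any form that changes has a nonzero integer value on some truncated $g_j$, and no cancellation occurs. So $(\ast)$ applies, and the new entries are at most $N2^NT$ in absolute value.

**Part 3.** We need a geometric lemma.

**Lemma 2.** Let $z_1,\dots,z_N$ lie in a normed space, and let $T,\Lambda>0$. There are points $z'_u$ with $\|z_u'\|\le NTe^\Lambda$ such that, for every pair $u,v$,

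$$z'_u-z'_v=\lambda_{uv}(z_u-z_v)+\xi_{uv},\qquad 0\le\lambda_{uv}\le1,\qquad\|\xi_{uv}\|\le\|z_u-z_v\|/\Lambda .$$

If $\|z_u-z_v\|\le T$, then $z_u'-z_v'=z_u-z_v$.

*Proof.* At time $0$, place a closed ball of radius $T$ around each point. Whenever two balls with centers $c_1,c_2$ and radii $\rho_1,\rho_2$ meet, replace them at once by the ball with radius $\rho_1+\rho_2$ and center $(\rho_1c_1+\rho_2c_2)/(\rho_1+\rho_2)$. This center is within $\rho_2$ of $c_1$ and within $\rho_1$ of $c_2$. Between merges, keep the centers fixed and let each radius grow according to $\dot\rho=\rho$. The radii sum to $NTe^s$ at time $s$.

Let $c_u(s)$ and $\rho_u(s)$ describe the ball containing $z_u$. The *depth* $\rho_u-\|z_u-c_u\|$ grows at rate $\rho_u$ and does not decrease at a merge. It is therefore at least $\int_0^s\rho_u$. While two points lie in disjoint balls, their depths sum to at most their distance. Let $\sigma$ be the minimum of $\Lambda$ and the time at which $z_u,z_v$ first share a ball. Then

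$$\int_0^\sigma(\rho_u+\rho_v)\,ds\le\|z_u-z_v\|. \tag{2}$$

Define

$$z_u'=\frac1\Lambda\int_0^\Lambda\big(z_u-c_u(s)\big)\,ds,$$

which has norm at most $NTe^\Lambda$. In $z'_u-z'_v$, the times after $\sigma$ contribute $(1-\sigma/\Lambda)(z_u-z_v)$. By (2), the earlier times contribute a vector of norm at most $\|z_u-z_v\|/\Lambda$. If $\|z_u-z_v\|\le T$, then $\sigma=0$. ∎

Apply the lemma to the $2d$ logit vectors, in the space $\{t:t_k=0\}$ with norm $\|t\|=\max_yt_y-\min_yt_y\ge\|t\|_\infty$. Take $T=(k\ln k)/\eta$ and $\Lambda=T/\delta$.

The expected loss in a cell $x$ is $\ell_x(t)=\sum_yp(y\mid x)\ell(t,y)$. It is convex and $1$-Lipschitz, with $\ell_x(0)=\ln k$. The label with the smallest logit has probability at least $\eta/k$, so

$$\ell_x(t)\ge(\eta/k)\|t\|. \tag{3}$$

If $\|t\|\le T$, the cell's logits are unchanged. Otherwise (3) gives $\ell_x(t)\ge\ell_x(0)$, so convexity gives $\ell_x(\lambda t)\le\ell_x(t)$ for $\lambda\in[0,1]$. In both cases the new logits $t'$ satisfy

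$$\ell_x(t')\le\ell_x(t)+\frac{\|t\|}{\Lambda}\le\Big(1+\frac k{\eta\Lambda}\Big)\ell_x(t).$$

Average over $x$ and take the infimum over $(a,b)$. Since $h\le\ln k$, we get $\operatorname{gap}(M)\le kh/(\eta\Lambda)\le\delta$. ∎

### A.3 Indistinguishable tasks (Theorem 2)

We use one published fact (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). For each $K\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $K$ moments agree and for which

$$\gamma:=\mathbb E_{\nu_1}|\theta|-\mathbb E_{\nu_0}|\theta|\ge c/K,$$

with $c>0$ absolute.

#### A.3.1 Weights and flows

Number the labels from $0$. Each column has a *type* $j\in\mathbb Z_3$, which its cells inherit. Put $v_j=\mathbf e_j-\mathbf e_{j+1}$ with indices modulo $3$, so that $v_0+v_1+v_2=0$. When $L=0$, only type $0$ occurs.

Each cell $e$ has a weight $w_e$ and a flow $f_e\in[-w_e,w_e]$. A cell of type $j$ puts mass $(w_e+f_e)/2$ on label $j$ and mass $(w_e-f_e)/2$ on label $j+1$. Divide by $W=\sum_ew_e$ and add label noise $\eta$ to obtain $p$.

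The marginal $p(x_1,x_2)$ does not depend on the flows. The label marginal at a row or column $u$ depends on them only through its *balance* $\sum_{e\ni u}f_ev_{\operatorname{type}(e)}$.

#### A.3.2 The construction

Let $m=\lfloor d/10\rfloor$. The parameters are $s,\lambda\in[0,1]$ and $\theta\in[-1,1]^m$, and we set $\theta_{m+i}=-\theta_i$. Create columns $A_t,B_t$ of type $t\bmod 3$ for $0\le t\le L$.

**Path.** Join $A_0$ to $B_0$ by a path through $m$ new rows and $m-1$ new columns of type $0$. Its $2m$ cells have weight $1$. Starting at $A_0$, their flows are $s,-s,\dots,s,-s$.

**Lever.** For each $0\le t<L$, add a column $N_t$ of type $t+1$, columns $P_t,Q_t$ of type $t+2$, and the following four rows. All twelve cells have weight $2^{-t-1}$.

| Row | Adjacent columns | Flow in each cell |
|---|---|---|
| 1 | $A_t,\ B_{t+1},\ P_t$ | $-s2^{-t-1}$ |
| 2 | $A_t,\ N_t,\ Q_t$ | $-s2^{-t-1}$ |
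| 3 | $B_t,\ N_t,\ P_t$ | $+s2^{-t-1}$ |
| 4 | $B_t,\ A_{t+1},\ Q_t$ | $+s2^{-t-1}$ |

**Probes.** Add rows $i=1,\dots,2m$. Row $i$ meets a private column of type $0$ in a cell of weight $1/100$ and flow $0$. It also meets $A_L$ and $B_L$ in cells of weight

$$w=\frac{0.99\cdot2^{-L}}{2m\gamma}=O(K2^{-L}/m),$$

with flows

$$f_{iA}=w\big(\theta_i+\lambda(1-|\theta_i|)\big),\qquad f_{iB}=w\big(\theta_i-\lambda(1-|\theta_i|)\big).$$

These cells have type $0$ because $3$ divides $L$.

The construction uses $3m+4L\le d$ rows and $3m+5L+1\le d$ columns, and $W=2.02m+O(K)$. Put $F(\theta)=w\sum_{i\le2m}(1-|\theta_i|)$. The only nonzero balances are

- $2w\theta_iv_0$ at probe $i$;
- $\pm\big(\lambda F(\theta)+s2^{-L}\big)v_0$ at $A_L$ and $B_L$.

**Hypotheses.** Under hypothesis $j\in\{0,1\}$, draw $\theta\sim\nu_j^{\otimes m}$. Let $F_j$ be the mean of $F(\theta)$, so that $F_0-F_1=0.99\cdot2^{-L}$. Condition on

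$$|F(\theta)-F_j|\le0.01\cdot2^{-L}.$$

By Chebyshev's inequality, this event has probability $1-O(K^2/m)=1-o(1)$. Put $\tau=F_0-0.01\cdot2^{-L}>0$.

- Under hypothesis 0, take $s=0$ and $\lambda=\tau/F(\theta)\le1$.
- Under hypothesis 1, take $\lambda=1$ and $s=2^L(\tau-F(\theta))\in[0.97,0.99]$.

In both cases $\lambda F(\theta)+s2^{-L}=\tau$. Hence $p(x_1,x_2)$ and $p(x_2,y)$ are the same throughout the family.

#### A.3.3 The certified synergies differ

Let $\pi$ be the uniform law on $\{0,1\}$ after noise. Under hypothesis 0, all path and private cells have label law $\pi$, and together they have probability $1-o(1)$. So $0\le\underline S_R\le S\le I_p(X;Y)=o(1)$.

Now assume hypothesis 1 and take any $r\in\Delta_{p_{1,2,12}}$. Put $D_e=W\big(r(e,\cdot)-p(e,\cdot)\big)$. The entries of each $D_e$ sum to zero, and the vectors $D_e$ sum to zero along every row and column.

For a cell of type $j$, let $g_e=D_e(j)-D_e(j+1)$. These numbers sum to zero along every column, every path row and every probe row, since each of those has cells of a single type. Nonnegativity of $r$ gives

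$$|(1-\eta)f_e+g_e|\le w_e. \tag{4}$$

Let $G_t$ be the value of $g$ on the cell of $A_t$ that belongs to stage $t-1$, or to the path if $t=0$.

*Probes.* Private cells have $g=0$, so $g_{iA}=-g_{iB}$. Since $\lambda=1$, either $f_{iA}=w$ or $f_{iB}=-w$. In both cases (4) gives $g_{iA}\le\eta w$. Summing along $A_L$ yields

$$G_L\ge-2m\eta w=-O(\eta K2^{-L}). \tag{5}$$

*Lever.* Consider a column of type $j$ and total weight $\bar w$. Under both $p$ and $r$, its labels other than $j,j+1$ have mass at most $\eta\bar w/W$. Each of its cells therefore satisfies

$$\|D_e-\tfrac12g_ev_j\|_\infty\le2\eta\bar w .$$

Columns adjacent to stage $t$ have weight $O(2^{-t})$, except that $A_L,B_L$ have weight $O(K2^{-L})$. Write $\approx$ for equality up to $O(\eta2^{-t})$, or up to $O(\eta K2^{-t})$ in the last stage. These constants are absolute.

A lever row has one cell of each type, and its three vectors $D_e$ sum to zero. Coordinate $j$ of $\sum_i g_iv_i$ is $g_j-g_{j-1}$, so the row's three values of $g$ agree up to $\approx$. Let $\alpha_1,\dots,\alpha_4$ be one such value from each row of the stage. Columns $P_t,N_t,Q_t$ give

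$$\alpha_1\approx-\alpha_3\approx\alpha_2\approx-\alpha_4 .$$

Column $A_t$ gives $G_t\approx-\alpha_1-\alpha_2$, while $G_{t+1}\approx\alpha_4$. Thus $G_t\approx2G_{t+1}$. Multiplying by $2^t$, summing over stages and using (5), we obtain

$$G_0\ge-O\big(\eta(K+L)\big).$$

*Path.* Along the path, $g$ alternates in sign just as $f$ does. If $c_0$ is small enough, every path cell satisfies

$$|r(0\mid e)-r(1\mid e)|=(1-\eta)s+G_0\ge0.95 .$$

Outside a set of probability $o(1)$, all rows and columns have label laws within $o(1)$ of $\pi$. So the law of $Y$ is within $o(1)$ of $\pi$, and $I(X_1;Y)+I(X_2;Y)=o(1)$. Coupling the modalities independently given $Y$ then shows that $h_0\ge H(Y)-o(1)$.

The path has probability at least $0.99$ for large $d$. Pinsker's inequality gives

$$S(r)\ge I_r(X;Y)-o(1)\ge0.99\cdot\tfrac12(0.95)^2-o(1)\ge0.44 .$$

Since $r$ was arbitrary, $\underline S_R\ge0.44$.

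#### A.3.4 The samples are nearly identically distributed

Only $\mathcal D_1$ is informative. Its law depends only on $\theta$ and is defined for every $\theta$. We may therefore drop the conditioning on $F(\theta)$ at a cost of $o(1)$ in total variation.

Say that a sample lies in *group* $i$ if its row is probe $i$ or $m+i$ and its label is $0$ or $1$. This has probability at most $1/m$, independently of $\theta$. Give the two rows signs $\pm1$, and likewise the two labels. Within the group, the product of these signs has mean $\beta\theta_i$, where $0\le\beta\le200w$ does not depend on $\theta$. The rest of the data carries no information about $\theta$.

Condition on the group sizes $n_i$. The groups are then independent under both hypotheses. Under hypothesis $j$, the signs $\sigma_u$ in group $i$ have density $\mathbb E_{\nu_j}\prod_u(1+\beta\theta\sigma_u)$ relative to uniform signs. By Parseval's identity and moment matching, the squared $L^2$ distance between the two densities is at most

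$$4\sum_{l>K}\binom{n_i}{l}\beta^{2l}.$$

We have $\mathbb E\binom{n_i}l\le(n/m)^l/l!$. With $x=n\beta^2/m$, Jensen's inequality and a sum over groups bound the total variation distance by

$$m\Big(\sum_{l>K}x^l/l!\Big)^{1/2}.$$

If $x\le Km^{-2/K}/100$, then $x^l/l!\le(e/100)^lm^{-2}$ for $l>K$, and the bound is below $0.03$. No test then succeeds with probability $2/3$ under both hypotheses. Hence

$$n\ge\frac{Km^{1-2/K}}{100\beta^2}\ge c\,4^Ld^{\,3-2/K}/K.\qquad∎$$

### A.4 Sample complexity (Theorem 3)

For the upper bounds, combine Lemma 1 with Theorem 1 at $\delta=\varepsilon/2$. Its three parts give $Cd^3$, $2^{Cd}$ and $d^32^{C/\eta}$ samples respectively.

For the lower bounds, an estimate within $1/5$ distinguishes the hypotheses of Theorem 2. Take

$$K=\big\lfloor\min\{\log_2d,\ c_0/(2\eta)\}\big\rfloor ,$$

so that $d^{-2/K}\ge c\,d^{-C\eta}$. For $k=2$, take $L=0$. For $k\ge3$, let $L$ be the largest multiple of $3$ not exceeding $\min\{d/10,\ c_0/(2\eta)\}$. Then $K\le L+3$ for large $d$, so

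$$4^L/K\ge2^L/3\ge c\,2^{c\min\{d,1/\eta\}}.\qquad∎$$

### A.5 Independent modalities (Theorem 4)

**Two labels.** View $a$ and $b$ as real-valued. Let $\mu$ be the law of $b(X_2)$, let $T=\ln(2/\delta)$, and replace each value $z$ of $a$ or $b$ by

$$\psi(z)=\int_{-\infty}^z\min\{1,\ \mu[s-T,s+T]/\delta\}\,ds\ \in[0,2T/\delta].$$

This map is nondecreasing and $1$-Lipschitz.

Let $J$ be the closed interval between $a(x_1)$ and $b(x_2)$. If $\mu(J)\ge\delta$, choose a measure $\nu\le\mu$ on $J$ of mass $\delta$. Then $\psi'(s)\ge\nu[s-T,s+T]/\delta$ almost everywhere, and integration gives $|\psi(J)|\ge\min\{|J|,T\}$. By $(\ast)$, the loss increases by at most $\delta$.

By independence, $\mu(J)<\delta$ has probability at most $2\delta$. On that event the loss increases by at most $\ln2$, by convexity. Thus $\operatorname{gap}(2T/\delta)\le3\delta$, and Lemma 1 gives $O(d)$ samples.

**Three or more labels.** The upper bound follows from Theorem 3. For the lower bound we use three labels and take $L=\lfloor d/20\rfloor\ge2$.

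*Points and lines.* Let $\mathcal P$ consist of the following points of the plane $z_0+z_1+z_2=0$, with signed weights $\omega$:

- the origin, with weight $2$;
- the three cyclic shifts of $(1,-1,0)$, called *core* points, with weight $-2$;
- for $0\le t<L$, the six cyclic shifts of $\pm2^t(1,1,-2)$, called *level* $t$, with weight $(-1/2)^t$.

A *line of type $j$* is a level set of $z_j$ in $\mathcal P$. For each type, the lines are:

| Value of $z_j$ | Points on the line |
|---|---|
| $0$ | the origin and one core point |
| $\pm1$ | one core point and two points of level $0$ |
| $\pm2^t$, $0<t<L$ | one point of level $t-1$ and two of level $t$ |
| $\pm2^L$ | one point of level $L-1$ |

So $\omega$ sums to zero on every line except the six singletons. On the other hand, *a function that sums to zero on every line vanishes identically*, as one sees by reading the table from the bottom up.

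*The first law.* We have $\sum_z|\omega(z)|^{1/2}<30$ and $|\mathcal P|=6L+4\le d/2$. We can therefore map the $d$ symbols to $\mathcal P$ so that each $z$ receives a fraction $\mu(z)\ge|\omega(z)|^{1/2}/60$. Let $Z,Z'$ be the images of independent uniform $X_1,X_2$. Both laws below depend on the symbols only through these images.

Choose $a(z)\in\mathbb R^3$ with $a_j(z)-a_{j+1}(z)=z_j$. Under $p_0$, let $Y$ be uniform on the maximizing coordinates of $a(Z)-a(Z')$.

Diagonal cells $(z,z)$ allow all three labels. For two distinct points on a line of type $j$, exactly one of their two orderings allows precisely the labels $j,j+1$. Call it a *tie cell* of type $j$. Every other cell allows one label.

*The second law.* Given numbers $g_e$ on tie cells, let $\operatorname{out}_j(z)$ and $\operatorname{in}_j(z)$ be their sums over the type-$j$ tie cells in row $z$ and column $z$ respectively. On each nonsingleton line, choose $g$ so that $\operatorname{out}_j-\operatorname{in}_j=\omega$, using the star centered at a point of largest $|\omega|$. Each cell used has $|g_{zz'}|=\min\{|\omega(z)|,|\omega(z')|\}$.

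Set $D_e=g_ev_j$ on tie cells, $D_{zz}=-\sum_j\operatorname{out}_j(z)v_j$ on the diagonal, and $D=0$ elsewhere. All row sums of $D$ vanish. The column sum at $z$ is $-\omega(z)(v_0+v_1+v_2)=0$, except at level $L-1$, where one term is missing and the sum is $O(2^{-L})$.

The entries of $D_{zz'}$ have absolute value at most $2|\omega(z)\omega(z')|^{1/2}\le7200\,\mu(z)\mu(z')$. So with $\kappa=1/21600$, the array $p_1=p_0+\kappa D$ is a probability law.

The pairwise marginals of $p_0$ and $p_1$ differ by $O(2^{-L})$ in total variation. Distinguishing the two laws takes $\Omega(2^L)$ samples, and by Appendix A.1 their values of $h_0$ differ by $o(1)$. It remains to separate their values of $h$.

*Separation.* Let $r$ be compatible with $p_1$. The expectation of $a_Y(Z)-a_Y(Z')$ is fixed by the pairwise marginals, and under $p_1$ it equals the expected maximum logit. So $r$ also uses only maximizing labels. This is the standard argument for sets of uniqueness (Fishburn et al., 1990).

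Project $r-p_1$ onto $(Z,Z',Y)$. It vanishes on single-label cells and equals $g'_ev_j$ on tie cells, for some numbers $g'_e$. Subtracting its column equation at $z$ from its row equation gives

$$\sum_j\big(\operatorname{out}'_j(z)-\operatorname{in}'_j(z)\big)v_j=0 .$$

The three coefficients therefore have a common value $\omega'(z)$. This function sums to zero on every line, so it vanishes. A line through the origin has only one tie cell, so $g'=0$ there. On that cell $|g|=2$, which gives $\|r-p_0\|_1\ge4\kappa$.

Since $p_0$ is uniform on the allowed labels, Pinsker's inequality yields

$$H_{p_0}(Y\mid X)-H_r(Y\mid X)=\mathrm{KL}(r\,\|\,p_0)\ge8\kappa^2 .$$

Thus $h(p_0)-h(p_1)\ge8\kappa^2$. For large $d$, estimating $\underline S_R$ within $\varepsilon<4\kappa^2$ distinguishes $p_0$ from $p_1$, and so takes $2^{\Omega(d)}$ samples. ∎
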